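# Gradual Payoffs and Spontaneous Collusion

Claude

*Autonomous unpublished manuscript*

## A Sharp Threshold for ε-Greedy Q-Learning against Arbitrary Rivals

**Abstract.** Banchio and Mantegazza show that ε-greedy Q-learners can coordinate on a dominated action, and that counterfactual feedback prevents this. We determine when gradual payoffs can take the place of feedback. Call an action *m-dominant* if its payoff in the current period and in each of the previous $m$ exceeds the current payoff of every other action by a fixed margin. A two-action Q-learner with small learning rate $\alpha$ and exploration rate $\varepsilon$ then plays the dominated action with long-run frequency $O(\varepsilon+m\varepsilon^m/\alpha)$, against any rival. The threshold is exact. For every fixed $m$ we construct an $m$-dominant environment in which this frequency tends to one as $\varepsilon$ and $\alpha/\varepsilon^m$ vanish. In Banchio and Mantegazza's Prisoner's Dilemma with small fixed $\varepsilon$, paying the benefit of cooperation in a number of installments of order $\log(1/\alpha)$ eliminates collusion between two Q-learners as $\alpha\to0$. When benefits exceed twice the cost, we find the asymptotically least number of installments that protects against arbitrary rivals.

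**Keywords:** Q-learning, Collusion, Obvious Dominance

**JEL Classification Codes:** C73, D47, D83, L41

## 1 Introduction

A learning algorithm need not settle on a strictly dominant action. Banchio and Mantegazza (2022), henceforth BM, explain why. Two $\varepsilon$-greedy Q-learners in a Prisoner's Dilemma can switch actions together, so that each credits its own cooperation with the benefit of its rival's. BM call this *spontaneous coupling*, and derive it in a fluid limit with symmetric initial estimates. Their Theorem 3 guarantees dominant-strategy play against arbitrary rivals when all actions are learned at the same rate. A designer can secure this by disclosing counterfactual payoffs.

We ask how far such a guarantee extends when learning rates stay unequal and nothing is disclosed. Our starting point is that BM's cooperative cycle relies on payoffs that improve the moment both algorithms return to cooperation. We quantify how fast that improvement has to be.

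We first change BM's game in one respect: the benefit of a contribution reaches the rival in $W$ equal installments. If a contribution costs $2-g$ and is worth $g$ to the rival, the critical number of installments is
$$
W^*=\frac{g}{2-g}\cdot\frac{\log(1/\alpha)}{\log(1/\varepsilon)}. \tag{1}
$$
Fix $\rho\in(0,1)$, then a small $\varepsilon$, and let $\alpha\to0$. With at least $(1+\rho)W^*$ installments, no rival can make a Q-learner cooperate with frequency above $O(\varepsilon)$. Two Q-learners then cooperate essentially only when they experiment. With at most $(1-\rho)W^*$ installments and $g>4/3$, a rival who tracks the learner's estimates can sustain mutual cooperation with frequency $1-O(\varepsilon)$.

Behind this result is a family of conditions that runs from ordinary dominance to obvious dominance. For two actions and noiseless payoffs, we identify which member of the family Q-learning needs, through an upper bound and a matching construction. With more actions and bounded noise, we prove that a logarithmic horizon still suffices. All results concern the discrete stochastic algorithm, and none assumes symmetric initial estimates.

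### 1.1 Intuition

Alice abandons defection after a disappointing payoff. The lead that cooperation acquires in her estimates is no larger than the effect of that disappointment. If cooperation then pays even less, she switches straight back. In BM's cycle it pays more, because Bob has switched too.

Now suppose the improvement takes more than $m$ periods to arrive. Alice can preserve the lead only by not testing it, which takes about $m$ experiments and has probability of order $\varepsilon^m$. A success can keep her cooperating for about $1/(\alpha\varepsilon)$ periods.

Attempts are limited. Each failure lowers her estimate of cooperation by order $\alpha$, and experiments restore it by order $\alpha\varepsilon$ per period. While successes are rare, attempts therefore occur at a rate of order at most $\varepsilon$. The product of the three quantities is $\varepsilon^m/\alpha$.

### 1.2 Literature Review

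Calvano et al. (2020) document collusion by Q-learners in simulations. Asker, Fershtman, and Pakes (2022) and Banchio and Skrzypacz (2022) find that counterfactual updating reduces it, and BM supply the theory. Closest to our question are Conjeaud, Abel, and Kalogeratos (2026), who show numerically that asynchronous price revisions weaken spontaneous coupling. They attribute this to the loss of simultaneous returns to high prices. We keep revisions simultaneous, slow down the payoffs, and prove a threshold.

Earlier proofs of competition without counterfactuals concern self-play in other regimes. Dolgopolov (2024) and Xu and Zhao (2024) fix the learning rate, place estimates on a grid, and let exploration vanish. Douglas, Provost, and Sundararajan (2024) study bandit algorithms. Our bounds hold against arbitrary rivals and cover BM's regime, where exploration is fixed and the learning rate vanishes.

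Our dominance condition is a finite-horizon form of the overwhelmed actions of Friedman and Shenker (1998) and the obvious dominance of Li (2017). Sarin and Vahid (1999) relate payoff-based learning to worst-case comparisons. BM note the resemblance between Q-learning and the aspiration model of Karandikar et al. (1998), which guides our notation.

Deng, Schneider, and Sivan (2019) and Arslantas, Yuceel, and Sayin (2024) study the manipulation of learners. Mendelson and Tadmor (2025) mislead bandit algorithms by changing which action is best. In our constructions the best action never changes. The proof of Theorem 3 uses exponential drift estimates in the manner of Hajek (1982).

## 2 Model

### 2.1 Q-learning in an Arbitrary Environment

Alice has a finite action set $A$ containing an action $D$. Her parameters are $\alpha,\varepsilon\in(0,1)$ and $\gamma\in[0,1)$. Each period $k=0,1,\dots$ proceeds as follows.

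1. A *greedy action* is selected from $\arg\max_a Q_a(k)$, with any rule for ties.
2. The environment chooses payoffs $r_a(k)\in[\underline r,\overline r]$ for all $a\in A$. It may use everything that has happened so far.
3. Using fresh randomness, Alice plays each non-greedy action with probability $\eta=\varepsilon/|A|$, and the greedy action otherwise. A non-greedy play is an *experiment*.
4. She updates only the action $a$ that she played:
$$
Q_a(k+1)=Q_a(k)+\alpha\big[r_a(k)+\gamma\max_{a'}Q_{a'}(k)-Q_a(k)\big].
$$

This is the algorithm of BM's Example 1. The environment may consist of any number of rivals, algorithmic or not.

Put $R=\overline r-\underline r$ and $L=R/(1-\gamma)$. Throughout, initial estimates are arbitrary points of $[\underline r/(1-\gamma),\overline r/(1-\gamma)]$. The estimates stay in this interval and move by at most $\alpha L$ per period.

For nonnegative random variables $Z_k$, write
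$$
\langle Z\rangle=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{k<T}Z_k .
$$
The *frequency* of a set of periods is this quantity for its indicator.

### 2.2 Dominance across Periods

**Definition 1.** Action $D$ is *$m$-dominant with margin $\Delta>0$* if, almost surely,
$$
r_a(j)\le r_D(i)-\Delta\qquad\text{for all }a\ne D\text{ and }0\le i\le j\le i+m .
$$

The case $m=0$ is strict dominance. The case $m=\infty$ compares the other actions with the worst payoff that $D$ has ever offered, as obvious dominance does. Payoffs may fall arbitrarily fast.

## 3 A Prisoner's Dilemma with Installments

**Model.** Alice and Bob each contribute ($C$) or defect ($D$). Fix $g\in(1,2)$ and an integer $W\ge1$. Alice's payoffs are
$$
r_D(k)=2+\frac gW\sum_{j=k-W+1}^{k}\mathbf 1\{\text{Bob plays }C\text{ in period }j\},\qquad r_C(k)=r_D(k)-(2-g),
$$
and Bob's are symmetric. Actions before period $0$ are arbitrary, and $[\underline r,\overline r]=[g,2+g]$. For $W=1$ this is BM's game. For every $W$, a contribution costs $2-g$ and pays the rival a total of $g$.

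### 3.1 Theoretical Results

**Proposition 1.** *Fix $g\in(1,2)$, $\gamma\in[0,1)$ and $\rho\in(0,1)$. There are $K,\varepsilon_0>0$, depending only on these numbers, such that the following hold for each fixed $\varepsilon\le\varepsilon_0$, uniformly over initial estimates.*

*(i) If $W\ge(1+\rho)W^*$ and $\alpha$ is small enough, Alice plays $C$ with frequency at most $K\varepsilon$, whatever Bob does.*

*(ii) Suppose $W\ge(1+\rho)W^*$ and Bob is an independent Q-learner with the same parameters. Then the frequency of periods in which either player's greedy action is $C$ tends to $0$ as $\alpha\to0$.*

*(iii) Suppose $g>4/3$, $W\le(1-\rho)W^*$ and $\alpha$ is small enough. Then Bob has a strategy under which profiles other than $(C,C)$ have frequency at most $K\varepsilon$.*

The strategy in (iii) uses Alice's estimates, which Bob can compute from her initialization and the history of play.

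### 3.2 Sketch of the Proofs

Payoffs move by at most $g/W$ per period. Defection is therefore $m$-dominant for $m$ slightly below $(2-g)W/g$, and (1) solves $\varepsilon^m=\alpha$. Part (i) follows from Theorem 1 below.

For part (ii), we show that Alice's greedy cooperation is at most $O(\varepsilon)$ times Bob's, up to a vanishing term, and conversely. Hence both vanish.

For part (iii), Bob defects until Alice tries cooperation, and then contributes. If she does not remain cooperative he starts again. Below the threshold, he succeeds long before the failures have depleted her estimate of $C$.

### 3.3 Interpretation

For $W=1$ and small $\varepsilon$, BM's Proposition 1 and Corollary 1 give a pseudo-steady-state in which the algorithms cooperate at least half of the time. One unit of their fluid time corresponds to order $1/\alpha$ periods, and $\alpha W^*\to0$. By part (ii), their conclusion cannot be made robust even to payment delays that vanish on the time scale of their model.

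Part (iii) limits the remedy. A designer who wants a guarantee against arbitrary rivals cannot shorten the schedule by any fixed proportion.

## 4 General Environments

### 4.1 Two Actions

Let $A=\{C,D\}$.

**Theorem 1.** *Suppose $D$ is $m$-dominant with margin $\Delta$, where $m\ge1$, $\varepsilon\le1/2$ and $4\alpha mR\le\Delta$. Put $\Lambda=L/\Delta$. Then Alice plays $C$ with frequency at most*
$$
3\Lambda\varepsilon+24\Lambda^2(m+1)\frac{\varepsilon^m}{\alpha}.
$$

The exponent cannot be improved.

**Theorem 2.** *For every $m\ge1$ and $\gamma\in[0,1)$ there is a constant $K$ with the following property. For all $\alpha,\varepsilon\in(0,1)$ there is an environment with integer payoffs in $[-2m-3,\,4m+2]$ in which $D$ is $m$-dominant with margin $1$, and yet Alice plays $D$ with frequency at most*
$$
K\Big(\varepsilon+\frac{\alpha}{\varepsilon^m}\Big)
$$
*from every initialization.*

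**Corollary 1.** *Fix $m\ge1$, $\gamma\in[0,1)$ and $\beta>0$. Let $\alpha=\varepsilon^\beta$ and $\varepsilon\to0$. If $m>\beta$, the frequency of $C$ tends to $0$ uniformly over $m$-dominant environments with a given range and margin. If $m<\beta$, it tends to $1$ in the environments of Theorem 2.*

Thus no finite horizon protects all Q-learners, but the horizon that a given learner needs is only logarithmic in $1/\alpha$.

### 4.2 Many Actions and Noisy Payoffs

Now let $A$ be any finite set. Alice may update with a random payoff in $[\underline r,\overline r]$ whose conditional mean, given the past and her action $a$, is $r_a(k)$. Definition 1 applies to these means.

**Theorem 3.** *There are $K,\lambda>0$, depending only on $|A|,R,\Delta$ and $\gamma$, with the following property. If $D$ is $m$-dominant with margin $\Delta$, $m\ge1$ and $4\alpha mR\le\Delta$, then actions other than $D$ have frequency at most*
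$$
K\Big(\varepsilon+\frac{e^{-\lambda m}}{\alpha\varepsilon}\Big).
$$

## 5 Application: Price Competition with Stale Quotes

Take a finite game in which Alice has a strictly dominant action. Suppose her action is evaluated against her rivals' profile from a period drawn uniformly among the last $W$. BM's two-price Bertrand game is an example, if each firm's customers compare its current price with a rival quote that they saw recently.

**Corollary 2.** *There is a constant $K$, depending only on the game and $\gamma$, such that if*
$$
\alpha\log\frac1{\alpha\varepsilon}\le\frac1K\qquad\text{and}\qquad W\ge K\log\frac1{\alpha\varepsilon},
$$
*then Alice plays dominated actions with frequency at most $K\varepsilon$, whatever her rivals do.*

*Proof.* We may assume $\varepsilon\le1/e$. Let $2\Delta$ be the dominance margin of the game. Mean payoffs move by at most $R/W$ per period, so the dominant action is $m$-dominant with margin $\Delta$ whenever $m\le W\Delta/R$. Apply Theorem 3 with $m=\lceil\lambda^{-1}\log(1/(\alpha\varepsilon^2))\rceil$. ∎

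Alice receives only her own payoff. Unlike BM's menus, however, this remedy changes how payoffs are generated, and it needs strict dominance.

## 6 Conclusion

Unequal learning rates sustain a strictly dominated action only if payoffs can also improve quickly. For two-action $\varepsilon$-greedy Q-learning with rare exploration and noiseless payoffs, the worst-case dividing line is $\log(1/\alpha)/\log(1/\varepsilon)$ periods.

Our lower bounds use a rival who tracks the learner's estimates. We do not prove that two Q-learners collude below the threshold, and fewer installments may suffice in self-play. Our constants are also too large to give numerical guarantees at the parameters of BM's simulations.

## Appendix A: Upper Bounds

Let $\mathcal F_k$ contain everything determined before step 3 of period $k$. We prove each inequality between frequencies for expected counts on $[0,T)$, up to terms bounded in $T$, and then divide by $T$. To *balance* a bounded quantity is to do this with the telescoping sum of its increments.

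Put
$$
q_k=(1-\gamma)\max_aQ_a(k),\qquad u_k=r_D(k)-q_k,\qquad v_k=r_C(k)-q_k .
$$
Then $|u_k|,|v_k|\le R$ and $|q_{k+1}-q_k|\le\alpha R$. Under $m$-dominance and $4\alpha mR\le\Delta$,
$$
v_j\le u_i-\tfrac34\Delta\qquad(i\le j\le i+m). \tag{2}
$$
With two actions, put $X_k=(Q_C(k)-Q_D(k))/\alpha$. The value of $X_{k+1}$ is given by the following table.

| Greedy action | Alice plays $C$ | Alice plays $D$ |
|---|---|---|
| $C$ | $X_k+v_k$ | $(1-\alpha)X_k-u_k$ |
| $D$ | $(1-\alpha)X_k+v_k$ | $X_k-u_k$ |

A *spell* is a maximal interval of periods whose greedy action is not $D$. A *gap* is a maximal interval whose greedy action is $D$. Thus $X\ge0$ in spells and $X\le0$ in gaps.

### Proof of Theorem 1

Experiments are independent events of probability $\eta=\varepsilon/2$. Those from period $k$ onward are independent of $\mathcal F_k$. Let $E(I)$ and $G(I)$ count the experiments and the greedy plays in an interval $I$.

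Put $\delta=\eta/(1-\eta)$. The random walk $E-G$ reaches a level $h\ge0$ with probability $\delta^h$, and visits it $\delta^h/(1-\varepsilon)$ times in expectation. Moreover,
$$
\mathbb E\,\delta^{G(I)}=\big((1-\eta)\delta+\eta\big)^{|I|}=\varepsilon^{|I|}. \tag{3}
$$

**Step 1: spells that follow a play of $D$.** Suppose a spell starts in period $s+1$ and Alice played $D$ in period $s$. Keep a first-in-first-out queue, initially containing $s$. During the spell, each play of $D$ joins the queue. Each play of $C$ removes the head of the queue and is paired with it.

The *age* of period $k$ is $k$ minus the head of the queue at the start of $k$. Call $k$ *reached* if all earlier periods of the spell have age at most $m$. Call it *tame* if, in addition, its own age is at most $m$. The next lemma shows that the age of a reached period is well defined.

**Lemma 1.** *At the start of a reached period $k$, the queue contains some $i$ with $u_i\le0$. In particular, $v_k\le-\frac34\Delta$ if $k$ is tame.*

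*Proof.* By induction the queue was nonempty in the earlier periods of the spell. So every play of $C$ in $(s,k)$ is paired with a play of $D$ at most $m$ periods before it. Since $X_s\le0$, the table gives
$$
0\le X_k\le\sum_{\text{pairs }(i,j)}(v_j-u_i)-\sum_{i\in\text{queue}}u_i .
$$
The right side has at least one term, and each pair term is negative by (2). Hence some queued $i$ has $u_i\le0$. The last claim follows from (2). ∎

Ages start at $1$ and rise by at most one per period, so reached periods have ages in $\{1,\dots,m+1\}$.

Suppose a reached period $k$ has age $n$, and let $i=k-n$. The plays of $C$ in $(s,k)$ have removed exactly the plays of $D$ in $[s,i)$. There are $E(s,i]$ of these, because $D$ is played at both $s$ and $i$. Therefore
$$
E(s,i]-G(s,i]=G(i,i+n).
$$
For fixed $i$ the two sides are independent. Summing over $i\ge s$ and using (3),
$$
\mathbb E\big[\#\{\text{reached periods of age }n\text{ in the spell}\}\mid\mathcal F_{s+1}\big]\le\frac{\varepsilon^{n-1}}{1-\varepsilon}\le2\varepsilon^{n-1}. \tag{4}
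$$

**Step 2: spells that follow a play of $C$.** Suppose a gap $[t,s]$ ends with a play of $C$. Scan it backward from $s$, with the roles of the actions reversed. Each play of $C$ joins a queue, and each play of $D$ removes the head and is paired with it. For $t-1\le k<s$, the *backward age* of $k$ is the head of the queue after scanning $(k,s]$, minus $k$.

**Lemma 2.** *If every period in $(k,s)$ has backward age at most $m$, then after scanning $(k,s]$ the queue contains some $j$ with $v_j\ge0$.*

*Proof.* By backward induction, every play of $D$ in $(k,s]$ is paired with a play of $C$ at most $m$ periods later. With $\omega_l=(1-\alpha)^{E(l,s]}$ and $X_{k+1}\le0$, the table gives
$$
0\le X_{s+1}\le\sum_{\text{pairs }(i,j)}(\omega_jv_j-\omega_iu_i)+\sum_{j\in\text{queue}}\omega_jv_j .
$$
In a pair, $(1-\alpha m)\omega_j\le\omega_i\le\omega_j$. Its term is thus at most $\omega_j(-\frac34\Delta+\alpha mR)<0$. Conclude as in Lemma 1. ∎

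Suppose $k$ is as in Lemma 2 and has backward age $n$. The plays of $D$ in $(k,s]$ have removed exactly the plays of $C$ in $(k+n,s]$. Hence the following event $\mathcal E(k,n)$ occurs: period $k+n$ is an experiment, and for some $l\ge k+n$,
$$
E(k+n,l]-G(k+n,l]=G(k,k+n).
$$
This event is independent of $\mathcal F_{k+1}$. By (3),
$$
\mathbb P(\mathcal E(k,n))=\eta\,\varepsilon^{n-1}=\varepsilon^n/2. \tag{5}
$$

**Step 3: counting outbreaks.** Call a period of a spell *wild* if it is not tame. In particular, a spell that does not follow a play of $D$ is entirely wild. The first wild period of a spell is an *outbreak*, and all later periods of that spell are wild.

Let $\sigma$ and $\nu$ be the frequencies of tame periods and of outbreaks. A spell that follows a play of $D$ begins with a tame period. By (4), reached periods of age $n$ therefore have frequency at most $2\varepsilon^{n-1}\sigma$.

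Apart from the first spell, every outbreak is of one of four kinds.

(a) It is a reached period of age $m+1$. These have frequency at most $2\varepsilon^m\sigma$.

In the other cases the spell follows a gap $[t,s]$, with $t\ge1$, that ends with a play of $C$.

(b) Some $k\in[t-1,s)$ has backward age above $m$. The first such $k$ in the scan has backward age exactly $m+1$. Different gaps give different $k$, so by (5) these outbreaks have frequency at most $\varepsilon^{m+1}/2$.

Otherwise Lemma 2 applies to $k=t-1$. Let $n'$ be its backward age.

(c) Period $t-1$ is tame, with age $n\le m$. Lemmas 1 and 2 give $i<j$ with $u_i\le0\le v_j$ and $j-i\le n+n'$. By (2), $n'\ge m+1-n$. Given $\mathcal F_t$, this has probability at most $\varepsilon^{m+1-n}$, by (5). These outbreaks have frequency at most
$$
\sum_{n=1}^m2\varepsilon^{n-1}\sigma\,\varepsilon^{m+1-n}=2m\varepsilon^m\sigma .
$$

(d) Period $t-1$ is wild, so the previous spell had an outbreak. Some $\mathcal E(t-1,n')$ with $n'\ge1$ must occur, which has probability at most $\varepsilon\le1/2$ given $\mathcal F_t$. These outbreaks have frequency at most $\nu/2$.

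Adding the four bounds and rearranging,
$$
\nu\le\varepsilon^{m+1}+4(m+1)\varepsilon^m\sigma. \tag{6}
$$

**Step 4: balancing the estimates.** In a tame period, $Q_C$ falls in expectation by at least $(1-\eta)\frac34\alpha\Delta\ge\alpha\Delta/2$. In a gap period it rises in expectation by at most $\eta\alpha L$. Over the wild part of a spell it rises by at most $L$ in total. Balancing $Q_C$ gives
$$
\sigma\le\Lambda\varepsilon+2\Lambda\nu/\alpha. \tag{7}
$$

Next, let $\Phi=Q_C/(1-\eta)-Q_D/\eta$. During a spell its expected increment is $\alpha(v_k-u_k)-\alpha^2X_k\le-\alpha\Delta$. Its range has length $L/(\eta(1-\eta))\le8L/(3\varepsilon)$. By optional stopping, the expected remaining length of a spell is always at most $8\Lambda/(3\alpha\varepsilon)$. Wild periods thus have frequency at most $8\Lambda\nu/(3\alpha\varepsilon)$.

Put $x=(m+1)\varepsilon^m/\alpha$. Since $\Lambda\ge1$, the theorem is trivial if $16\Lambda x>1$. Otherwise (6) gives $\nu/\alpha\le x(\varepsilon/2+4\sigma)$, and then (7) gives $\sigma\le\Lambda\varepsilon+\varepsilon/16+\sigma/2$. Hence
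$$
\sigma\le\tfrac{17}{8}\Lambda\varepsilon,\qquad \nu/\alpha\le9\Lambda\varepsilon x,\qquad \langle\mathbf 1_{\text{wild}}\rangle\le24\Lambda^2x. \tag{8}
$$
Plays of $C$ in gaps add at most $\varepsilon/2$. ∎

### Proof of Theorem 3

Put
$$
\zeta=\frac{\Delta}{16|A|},\qquad\theta=\frac{\zeta}{2L^2},\qquad\lambda=\frac{\theta\zeta}{4}.
$$
We may assume $\varepsilon L\le\zeta$, since otherwise the claim is trivial. In a spell with greedy action $a$, let $v_k=r_a(k)-q_k$. Inequality (2) still holds.

Call period $k$ *lean* if $u_k\le\Delta/2$. Let $\tau_k$ be the distance from $k$ to the last lean period before it, with $\tau_k=\infty$ if there is none. In this proof, the outbreak of a spell is its first period with $\tau_k>m$, and the earlier periods of the spell are tame. By (2), $v_k\le-\Delta/4$ in tame periods.

**Step 1: a drift estimate.** Let $Y_a=(Q_a-Q_D)/\alpha$ and $V=\sum_{a\ne D}e^{\theta Y_a}$. Each $Y_a$ moves by at most $L$ per period. View Alice as playing greedily with probability $1-\varepsilon$ and uniformly otherwise.

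In a tame period, every $Y_a$ has drift at most $\varepsilon L$. The greedy one has drift at most $-\Delta/8+\varepsilon L$ and accounts for at least a fraction $1/|A|$ of $V$. In a gap period that is not lean, every $Y_a$ has drift at most $-\Delta/4+\varepsilon L$.

In both cases, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
$$
\mathbb E[V_{k+1}\mid\mathcal F_k]\le(1-\theta\zeta+\theta^2L^2)V_k\le e^{-2\lambda}V_k. \tag{9}
$$

**Step 2: outbreaks are rare.** Let $U_k=V_ke^{\lambda\tau_k}$. After a lean gap period $k$ we have $U_{k+1}\le K_0:=|A|e^{\theta L+\lambda}$.

Condition on $\mathcal F_s$, where $s$ is a lean gap period, and let $S$ be the next outbreak. Since $\tau_{k+1}\le\tau_k+1$, inequality (9) yields, for $k>s$,
$$
\mathbb E[U_{k+1};S\ge k+1]\le e^{-\lambda}\,\mathbb E[U_k;S\ge k]+K_0 .
$$
These expectations are therefore at most $K_1=K_0/(1-e^{-\lambda})$. At an outbreak $U\ge e^{\lambda m}$, so $\mathbb P(S=k)\le K_1e^{-\lambda m}$. With probability at least $1/2$, we have $S-s\ge e^{\lambda m}/(2K_1)$.

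Now start at the first period of any gap, and put $Y=\max_{a\ne D}Y_a\le0$. In gap periods that are not lean, (9) also holds for $e^{\theta Y}$, by the same calculation. The gap can end only with $Y\ge0$. By optional stopping, it ends without containing a lean period with probability at most $e^{-2\lambda}$.

So after each outbreak, with conditional probability at least $(1-e^{-2\lambda})/2$, the next is at least $e^{\lambda m}/(2K_1)$ periods away. The frequency of outbreaks is thus $\nu\le Ke^{-\lambda m}$.

**Step 3: balancing.** Let $H=\sum_{a\ne D}Q_a$. Its drift is at most $-\alpha\zeta$ in tame periods and at most $\alpha\varepsilon L$ in gaps. From an outbreak to the end of its spell it rises by at most $|A|L$. Tame periods therefore have frequency at most $K(\varepsilon+\nu/\alpha)$.

During a spell, $H/(1-\varepsilon)-Q_D/\eta$ has drift at most
$$
\alpha\Big(v_k-u_k+\frac{\varepsilon L}{1-\varepsilon}\Big)\le-\frac{\alpha\Delta}{2},
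$$
and its range has length at most $K/\varepsilon$. The remaining periods of spells therefore have frequency at most $K\nu/(\alpha\varepsilon)$. Experiments in gaps add at most $\varepsilon$. ∎

## Appendix B: Lower Bounds

Both constructions use the following lemma, in which $A=\{C,D\}$. Let $b>2c>0$ and $q^*=b-2c$. Suppose the environment has these abilities.

- In a *low position* it can set $(r_C,r_D)=(-c,0)$ indefinitely.
- In a *high position*, which it can initially reach in bounded time, it can set $(r_C,r_D)=(b-c,b)$ indefinitely.
- It can pass from high to low in at most $n$ periods.
- It can pass from low to high in at least one and at most $n$ periods. We call this passage an *offer*.

**Lemma 3.** *Suppose every offer begun with $X\ge0$ and $q\in[q^*/2,q^*]$ ends with $X>0$ with conditional probability at least $p$. Then the environment can ensure that payoffs are high and Alice plays $C$, outside a set of periods of frequency at most $K(\varepsilon+\alpha n/p)$. The constant $K$ depends only on $b,c,R$ and $\gamma$.*

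*Proof.* We may assume that $\varepsilon$ and $z=\alpha n/p$ are below a small constant. Put $y=(1-\gamma)Q_C$, which equals $q$ when $X\ge0$. The environment repeats the following cycle.

1. Pass to the low position.
2. *Wait* there until either $y<q^*/2$, or $X\ge0$ and $y\le q^*$.
3. Make an offer.
4. If the wait ended with $y<q^*/2$, *repair*: stay high until $y\ge q^*$. Otherwise, if now $X>0$, *hold*: stay high until $X\le0$.

Let $N,N_h,N_r$ be the frequencies with which cycles, holds and repairs begin. Let $N_w$ be the frequency of waiting periods. By hypothesis,
$$
N\le N_h/p+N_r. \tag{10}
$$

*Holds are long.* A hold starts with $q\le q^*+\alpha nR\le b-3c/2$. Let $E_t$ count the experiments in the next $t$ periods. The maximal inequality for the reversed martingale $E_t/t$ shows that, with probability at least $1/2$, $E_t\le\varepsilon t$ for all $t\ge1$.

On this event, in the first $t$ periods of the hold $Q_D$ rises by at most $\alpha L\varepsilon t$. Meanwhile $Q_C$ is updated at least $t/2$ times. Each update closes a fraction $\alpha(1-\gamma)$ of its distance to $(b-c)/(1-\gamma)$. So $Q_C$ rises by at least
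$$
\frac{c}{2(1-\gamma)}\big(1-e^{-\alpha(1-\gamma)t/2}\big)\ge\frac c8\min(\alpha t,1).
$$
For $\varepsilon\le c/(8L)$, the hold therefore lasts at least $c/(8L\alpha\varepsilon)$ periods. Hence
$$
N_h\le K\alpha\varepsilon. \tag{11}
$$

*Waits are short.* In a waiting period $q\ge q^*/2$ and payoffs are nonpositive. So $Q_C+Q_D$ has drift at most $-\alpha((1-\eta)q^*/2-\eta L)\le-\alpha q^*/4$. This sum rises by at most $2\alpha nL$ in the two passages of a cycle, and by at most $2L$ in a hold or a repair. Balancing it gives
$$
N_w\le K\big(nN+(N_h+N_r)/\alpha\big). \tag{12}
$$

*Repairs are rare.* Consider $\min(y,q^*)$. It moves by at most $\alpha R$ per period. It rises by at least $q^*/4$ over a completed repair, and does not fall in a hold.

In a wait, a greedy play of $C$ starts from $y>q^*$ and lowers $y$. It affects $\min(y,q^*)$ only when $y$ crosses $q^*$, and two such crossings are separated by an experiment that raises $y$. The number of falls in a wait is therefore at most one more than the number of experiments. Balancing gives
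$$
N_r\le K\alpha(nN+\varepsilon N_w). \tag{13}
$$

During a repair, each play of $C$ raises $y$ by at least $\alpha(1-\gamma)(b-c-y)\ge\alpha(1-\gamma)c$. Such a play has probability at least $\eta$. The expected length of a repair is thus at most $K/(\alpha\varepsilon)$.

*Conclusion.* Write $h=N_r/\alpha$. By (10) and (11), $nN\le K\varepsilon z+zh$. Then (12) gives $N_w\le K(\varepsilon+h)$, and (13) gives $h\le K(z+\varepsilon)(\varepsilon+h)$. For small $z+\varepsilon$ this implies $h\le K\varepsilon(z+\varepsilon)$.

Passages and waits therefore occupy a frequency at most $K\varepsilon$, and repairs at most $K(z+\varepsilon)$. All other periods belong to holds, where Alice plays $C$ with probability $1-\eta$. ∎

### Proof of Theorem 2

The environment chooses the sequence $r_D$ and sets
$$
r_C(j)=\min\{r_D(i):\max(0,j-m)\le i\le j\}-1 .
$$
Then $D$ is $m$-dominant with margin $1$. Take $c=1$ and $b=4m+2$, so that $q^*=4m$. The high position is reached after $m$ periods with $r_D=b$. From there, setting $r_D=0$ gives low payoffs immediately.

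Consider an offer begun with $X\ge0$ and $q=\bar q\in[2m,4m]$. It has four stages.

1. If the greedy action is $C$ and $X<2m+1$, set $r_D=0$ for one period.
2. If the greedy action is now $D$, set $r_D=-2m-2$ for one period.
3. Set $r_D=\lceil\bar q\rceil+1$ for $m$ periods.
4. Set $r_D=b$ for $m$ periods. In these periods $r_C=\lceil\bar q\rceil$.

Any other offer consists of stage 4 alone. All payoffs are integers in the stated range, and $n=2m+2$.

Suppose Alice experiments throughout stage 3 and plays greedily otherwise. Below, $O(\alpha)$ hides constants that depend on $m$. During the offer, $q=\bar q+O(\alpha)$.

If stage 1 is used, it leaves $X\in[-\bar q-1,0)$. In every case, stage 3 therefore begins with $X\ge2m+1-O(\alpha)$. Each of its periods replaces $X$ by at least $(1-\alpha)X-2-O(\alpha)$, so $X$ stays above $1-O(\alpha)$. In stage 4 each increment is at least $-O(\alpha)$.

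For $\alpha$ below a constant depending on $m$, the offer thus ends with $X>0$ with probability at least
$$
p=\eta^m(1-\eta)^{m+2}\ge4^{-m-1}\varepsilon^m .
$$
Lemma 3 gives the result. For larger $\alpha$ it holds by increasing $K$. ∎

## Appendix C: Proof of Proposition 1

Subtract $2$ from all payoffs and $2/(1-\gamma)$ from all estimates. Play is unchanged. With $b=g$ and $c=2-g$, we now have $r_D(k)=w_k\in[0,b]$, $r_C(k)=w_k-c$ and $R=2$. Put $\beta=\log(1/\alpha)/\log(1/\varepsilon)$, so that $W^*=b\beta/c$. Constants $K$ depend only on $g,\gamma,\rho$. Terms $o(1)$ refer to $\alpha\to0$ with $\varepsilon$ fixed.

**Part (i).** Let $m=\lfloor(1+\rho/2)\beta\rfloor$. We have $|w_j-w_i|\le b|j-i|/W$, and
$$
c-\frac{bm}{W}\ge c\Big(1-\frac{1+\rho/2}{1+\rho}\Big)\ge\frac{\rho c}{4}.
$$
So $D$ is $m$-dominant with margin $\Delta=\rho c/4$. Moreover $\alpha m\to0$, and
$$
(m+1)\varepsilon^m/\alpha\le(m+1)\alpha^{\rho/2}/\varepsilon\to0 .
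$$
Theorem 1 gives the claim.

**Part (ii).** Let $f_A$ and $f_B$ be the frequencies with which Alice's and Bob's greedy actions are $C$. Use the notation of Theorem 1 for Alice. By (8), $\nu/\alpha=o(1)$ and $f_A\le\sigma+o(1)$. Put
$$
P_k=\big(w_k-(1-\gamma)c/2\big)^+,\qquad Z_k=\big(Q_D(k)-c/2\big)^+ .
$$

We first balance $(Q_C+c/2)^+$. In a tame period $k$, Lemma 1 gives an $i\ge k-m$ with $q_i\ge w_i\ge0$. Thus $Q_C(k)\ge-\alpha mL$. For small $\alpha$, $Q_C+c/2$ is positive before and after the update, so the expected fall is still at least $\alpha\Delta/2$.

By convexity, an experiment in a gap raises $(Q_C+c/2)^+$ by at most
$$
\alpha\big(w_k-c/2+\gamma Q_D(k)\big)^+\le\alpha(P_k+Z_k).
$$
Therefore
$$
\tfrac12\Delta\sigma\le\eta\big(\langle P\rangle+\langle Z\mathbf 1_{\text{gap}}\rangle\big)+L\nu/\alpha. \tag{14}
$$

Next we balance $Z$. A greedy play of $D$ changes it by at most $\alpha(P_k-(1-\gamma)Z_k)$. A period of a spell changes it by at most $\alpha L$. Hence
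$$
(1-\eta)(1-\gamma)\langle Z\mathbf 1_{\text{gap}}\rangle\le\langle P\rangle+Lf_A. \tag{15}
$$

Finally, Bob contributes only if his greedy action is $C$ or he experiments. If $b\eta<(1-\gamma)c/2$, the law of large numbers and $W\to\infty$ give
$$
\langle P\rangle\le bf_B+\mathbb E\Big(\frac bW\,\mathrm{Bin}(W,\eta)-\frac{(1-\gamma)c}{2}\Big)^+=bf_B+o(1). \tag{16}
$$
Together, (14)–(16) yield $f_A\le K\varepsilon(f_A+f_B)+o(1)$. The same bound holds for $f_B$. For $K\varepsilon<1/2$, both tend to zero.

**Part (iii).** Since $g>4/3$, we have $b>2c$. Bob reaches the low position by defecting $W$ times. His offer is to contribute for $n=2W+n_0$ periods, where $n_0=\lfloor3/c\rfloor+1$.

Suppose an offer begins with $X\ge0$ and $q=\bar q\in[q^*/2,q^*]$. Put $\kappa=b/W$ and $J=\lceil c/\kappa\rceil\le W$. In the $l$-th period of the offer, $w-\bar q$ equals
$$
z_l=\min(l\kappa,b)-\bar q .
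$$
Let $l_0\le W$ be the first $l$ with $z_l\ge c$. Consider the event that Alice plays greedily before $l_0$ and plays $C$ from $l_0$ onward.

Replacing $q$ by $\bar q$ in all the terms $u$ and $v$ of the offer introduces a total error of at most $\alpha n^2R$. Since $n=O(\log(1/\alpha))$, this is at most $1$ for small $\alpha$. We make this replacement and subtract the error at the end.

A greedy play of $C$ leaves $X\ge-R=-2$. A greedy play of $D$ lowers $X$ by at most $z_l^+$. So at the start of period $l_0$,
$$
X\ge-2-\sum_{j=0}^{J}(c-j\kappa)^+ .
$$
Because $b-\bar q\ge2c$, playing $C$ in period $l_0+j$ raises $X$ by at least $\min(j\kappa,c)$. Also $\min((J-j)\kappa,c)\ge(c-j\kappa)^+$ for $0\le j\le J$. The first $J+1$ plays of $C$ therefore cancel the displayed sum. After $n_0$ more, and for the rest of the offer, $X\ge-3+n_0c>0$, error included.

The event thus requires at most $J+1+n_0$ experiments. Lemma 3 applies with
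$$
p=\eta^{J+1+n_0}(1-\eta)^n .
$$
Now $J\le(1-\rho)\beta+1$ and $n\le K(\beta+1)$. If $\varepsilon_0$ is small enough,
$$
\log\frac1p\le\beta\Big[(1-\rho)\log\frac2\varepsilon+K\varepsilon\Big]+K\log\frac2\varepsilon\le\Big(1-\frac\rho2\Big)\log\frac1\alpha+K\log\frac2\varepsilon .
$$
Hence $\alpha n/p\to0$. Bob contributes whenever Alice's payoffs are high, so Lemma 3 completes the proof. ∎
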